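# On the Price of Stopping the Gradient in Memory-Based Temporal Graph Learning: A Sharp Cubic Law and a Simple Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based temporal graph learning methods carry the whole history forward but stop the gradient at the stored memory. Cong, Kang, Tong and Mahdavi (2024) suggested that this operation inflates the feature-label alignment (FLA) score, the data-dependent term in their generalization bound. This paper determines how large the inflation can be for their memory model, with ReLU activation and at infinite width. Suppose the labels have FLA at most $A$ under full backpropagation, and the gradient is stopped after $k\ge1$ memory updates. We prove that ① *the worst-case one-sided FLA* and ② *the minimax number of online mistakes of learners that linearly combine the truncated gradients* are both

$$\Theta\Big(A+\frac{A^3}{k^2\,9^k}\Big),$$

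with absolute constants. In particular, the usual stop gradient ($k=1$) can cube the FLA, and in the worst case it is no better than leaving the memory untrained. We also show that backpropagating along one random temporal walk, through five updates on average, restores a mistake bound of $3.5A$.

## 1 Introduction

Many temporal graph learning (TGL) methods, including JODIE [Kumar et al., 2019] and TGN [Rossi et al., 2020], keep a memory vector for each node. Every interaction reads two memories and rewrites them, so one prediction can depend on most of the graph. Differentiating through this history is expensive, and stored memories are therefore treated as constants in the backward pass.

Cong et al. [2024] compare TGL methods through the feature-label alignment $\mathbf y^\top(\mathbf J\mathbf J^\top)^{-1}\mathbf y$, where the rows of $\mathbf J$ are the gradients used for training, evaluated at initialization. Smaller scores are better. They measure a comparatively large score for JODIE and name the stop gradient as a possible cause. Their comparison changes the architecture along with the gradient, which leaves the following question.

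> *Fix the memory model, the graph and the labels. How much can stopping the gradient increase the FLA?*

The usual analysis of truncation bounds the norm of the discarded gradient. In this model, that argument gives information only when $3^k$ is at least of order $A$, so it says nothing about $k=1$. It also ignores that the forward pass still delivers the entire history to the last update.

We answer the question for all $k$ and $A$, up to absolute constants. The truncated kernel always dominates a fraction of the full kernel, up to a small remainder, and this limits the loss to a cube. The cube is attained by a simple task: the label depends on one earlier interaction, and the later interactions are noise.

**Contributions.**

- (*Upper bound*) Theorem 1 bounds the cost of truncation on every temporal graph, independently of its size, its history length and its feature dimension.
- (*Lower bound*) Theorem 2 matches this bound, including the factor $k^{-2}9^{-k}$. It applies to the classification error of every learner that linearly combines truncated gradients. Proposition 1 shows that the FLA gap already occurs with six-dimensional features.
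- (*Algorithm*) Theorem 3 shows that a random temporal walk removes the gap at constant expected backward cost.

## 2 Related works and preliminaries

**Truncated backpropagation.** Bravo et al. [2024] demonstrate experimentally a gap between truncated and full backpropagation on temporal graphs. Aicher et al. [2019] and Schiller and Müller [2026] bound the gradient bias under geometric decay assumptions and derive optimization guarantees from it. These guarantees become accurate as the window grows, whereas we compare what can be learned with any given window. Randomized truncation is a known way to remove the bias [Tallec and Ollivier, 2017], as is sampling paths in a computation graph [Oktay et al., 2021]. The estimator in Section 4 is an instance of these ideas.

**Neural kernels.** FLA appears in Arora et al. [2019], and its one-sided (margin) form in Cao and Gu [2019] and Ji and Telgarsky [2020]. Tangent kernels of recurrent networks are computed by Alemohammad et al. [2021] and Yang [2020]. Yang and Salman [2019] and Bietti and Bach [2021] compare the spectra for last-layer and all-layer training of feedforward networks. The latter work traces the difference to the endpoint exponents $3/2$ and $1/2$ of the ReLU kernels, which also drive our construction. Our upper bound builds on the view of compositional kernels as generating functions [Daniely et al., 2016; Liang and Tran-Bach, 2020].

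**Lower bounds for kernel methods.** Squared-error lower bounds for predictors in the span of the training features are given, for example, by Mei et al. [2022] and Hsu [2025]. Our bound concerns classification error, and it holds for labels that are easy for another tangent kernel of the same network. We know of no earlier result giving the cubic law or its dependence on the window.

**Notation.** We write $C,c>0$ for absolute constants whose values may change, and $O(\cdot),\Theta(\cdot)$ hide only absolute constants. Scalar functions act entrywise on matrices, and $\circ$ is the entrywise product. The ReLU kernel [Cho and Saul, 2009] is

$$\phi(r)=\frac{\sqrt{1-r^2}+(\pi-\arccos r)r}{\pi},\qquad \phi'(r)=1-\frac{\arccos r}{\pi},\qquad \phi''(r)=\frac1{\pi\sqrt{1-r^2}}.$$

Both $\phi(r)=\frac1\pi+\frac r2+\cdots$ and $\phi'(r)=\frac12+\cdots$ have nonnegative Taylor coefficients summing to one, and $\phi(r)\ge r$. We use freely that entrywise products preserve positive semidefiniteness.

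## 3 The price of stopping the gradient

Section 3.1 describes the model, Section 3.2 states the results, and Section 3.3 discusses them.

### 3.1 Problem setting for theoretical analysis

**Memory-based method.** A temporal graph is a finite, time-ordered sequence of interactions between pairs of nodes. A *state* is either the initial state of a node or an *update*, meaning the state of an endpoint just after an interaction. An update $u$ has an interaction feature $\mathbf e_u\in\mathbb R^d$ and two parents: the node's previous state $u1$ and its partner's previous state $u2$.

We use the model of Cong et al. [2024] with $\sigma=\mathrm{ReLU}$. A node with feature $\mathbf x$ has initial memory $\mathbf W^{(0)}\mathbf x\in\mathbb R^m$, and

$$\mathbf s_u=\sigma\Big(\kappa\big(\mathbf W^{(1)}\mathbf s_{u1}+\mathbf W^{(2)}\mathbf s_{u2}+\mathbf W^{(3)}\mathbf e_u\big)\Big),\qquad f_u=\mathbf W^{(4)}\mathbf s_u,\qquad \kappa=1/\sqrt3 .$$

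All weights are initialized independently from $\mathcal N(0,1/m)$, and $\mathbf W^{(0)}$ is not trained.

**Truncated gradients.** A word $w\in\{1,2\}^*$ describes a backward temporal walk from $u$ to a state $uw$. Let $\mathcal W(u)$ be the set of words, including the empty word, for which $uw$ exists and is an update. The chain rule splits $\nabla f_u$ into a readout term $\mathbf g_u^{\rm out}$ and one term $\mathbf g_u^w$ for each such walk (Appendix A). The gradient with window $k$ is

$$\mathbf g_{u,k}=\mathbf g_u^{\rm out}+\sum_{w\in\mathcal W(u),\ |w|<k}\mathbf g_u^w .$$

Thus $k=0$ trains only the readout, $k=1$ is the stop gradient of Cong et al., and $k=\infty$ is full backpropagation.

Lemma 1 shows that all inner products of these terms converge as $m\to\infty$. We work in this limit and use the same symbols for Euclidean vectors having the limiting inner products. Different walks are then orthogonal, so

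$$K_k(u,v):=\langle\mathbf g_{u,k},\mathbf g_{v,k}\rangle=\langle\mathbf g_{u,k},\mathbf g_{v,\infty}\rangle. \tag{1}$$

**Learning protocol.** An *instance* is a temporal graph with labeled updates $(u_1,y_1),\dots,(u_N,y_N)$ in time order, where $y_i\in\{\pm1\}$. A weight displacement $\mathbf h$ gives the linearized score $\langle\mathbf h,\mathbf g_{u,\infty}\rangle$. A *window-$k$ learner* keeps $\mathbf h$ in the span of the truncated gradients of past examples. By (1), it predicts

$$\hat f_n=\sum_{i<n}\alpha_{n,i}K_k(u_i,u_n).$$

The coefficients may be any randomized function of the graph and labels up to example $n-1$. A mistake occurs when $y_n\hat f_n\le0$. This class contains linearized SGD with any loss, step sizes, momentum or replay, as well as kernel ridge regression and support vector machines without intercept.

### 3.2 Assumptions and main theoretical results

We normalize the features as follows.

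**Assumption 1.** Interaction features have norm $1$, and node features have norm at most $1$.

Classification needs only the correct sign with a margin, so we use FLA together with its one-sided form.

**Definition 1.** With $\min\emptyset=\infty$, let

$$\mathrm{FLA}_k=\min\{\|\mathbf h\|^2: y_i\langle\mathbf h,\mathbf g_{u_i,k}\rangle=1\ \ \forall i\},\qquad A_k=\min\{\|\mathbf h\|^2: y_i\langle\mathbf h,\mathbf g_{u_i,k}\rangle\ge1\ \ \forall i\}.$$

Then $A_k\le\mathrm{FLA}_k$. When the matrix $\mathbf K_k=[K_k(u_i,u_j)]$ is invertible, $\mathrm{FLA}_k=\mathbf y^\top\mathbf K_k^{-1}\mathbf y$. Define

$$\Phi_k(A)=A+\frac{A^3}{(k+1)^2\,9^k}.$$

**Theorem 1 (Upper bound).** *For every instance and every $k\ge0$,*

$$A_\infty\le A_k\le C\,\Phi_k(A_\infty).$$

*The perceptron with window $k$ makes at most $C\,\Phi_k(A_\infty)$ mistakes.*

The next theorem shows that no choice of coefficients improves on this.

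**Theorem 2 (Lower bound).** *For every $k\ge1$ and $A\ge12$, there is a random instance with $N\ge c\,\Phi_k(A)$ examples such that*

① *every realization has $\mathrm{FLA}_\infty\le A$;*

② *every window-$k$ learner errs on each of the $N$ examples with probability at least $1/10$;*

③ *some realization has $\mathrm{FLA}_k\ge A_k\ge c\,\Phi_k(A)$.*

Combining the two theorems gives the exact order.

**Corollary 1.** *Let $k\ge1$ and $A\ge12$. Over instances with $\mathrm{FLA}_\infty\le A$, the supremum of $A_k$ and the minimax expected number of mistakes of window-$k$ learners are both $\Theta(\Phi_k(A))$.*

The construction for Theorem 2 has feature dimension $N+1$. The gap in alignment does not need high dimension.

**Proposition 1.** *For $k\ge1$ and $A\ge Ck3^k$, there is an instance with $d=6$, $A_\infty\le A$ and $A_k\ge c\,\Phi_k(A)$.*

The proofs are in Appendices B and C.

### 3.3 Discussion on the cubic law: insights and limitations

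**Dependency on FLA.** In the hard instance for $k=1$, the previous interaction has one of three features, spaced $\delta$ apart on a circle and labeled $+,-,+$. Differentiating through that interaction exposes the jump in $\sigma'$, which separates the three cases at cost $\delta^{-1}$. The memory itself contains only the kink of $\sigma$, which separates them at cost $\delta^{-3}$. The last update also has a jump, but noise in the current feature smooths it out. Since $A_0\ge A_1$ and $\Phi_0=\Theta(\Phi_1)$, training with the stop gradient and training only the readout have the same worst-case order of $A_k$.

**Dependency on the window.** Each extra step gains a factor of about nine, but every fixed window has exponent three. For large $A$, a window gives $O(A)$ mistakes exactly when

$$k\ge\log_3A-\log_3\log A-O(1).$$

For comparison, bounding the norm of the discarded gradient gives only $1/A_k\ge1/A_\infty-\frac34\,3^{-k}$. This is vacuous once $A_\infty\ge\frac43\,3^k$, and hence throughout the cubic regime.

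**Limitations.** Like FLA itself, the results concern gradients at initialization. They do not cover feature learning or coordinatewise preconditioners such as Adam. The upper bound is for one-sided FLA, while the lower bound holds for both forms. The exponent relies on the ReLU kink, so we do not claim that it explains the scores measured for JODIE, which uses Tanh.

## 4 A simple remedy

Walks of length $\ell$ carry only an $O(3^{-\ell})$ share of the squared gradient norm. Theorem 2 shows that discarding them can be costly, but their small norm makes them cheap to sample.

### 4.1 Backpropagation along one temporal walk

> **Algorithm 1.** Start with $\mathbf h=0$. For $n=1,\dots,N$, predict $\langle\mathbf h,\mathbf g_{u_n,\infty}\rangle$. After a mistake:
>
> 1. Start a walk at $u_n$. At each update, stop with probability $1/5$, and otherwise move to a uniformly random parent. Also stop on reaching an initial state.
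> 2. Set $\hat{\mathbf g}=\mathbf g^{\rm out}_{u_n}+\sum_w(5/2)^{|w|}\mathbf g^w_{u_n}$, summing over the prefixes $w\in\mathcal W(u_n)$ of the walk.
> 3. Set $\mathbf h\leftarrow\mathbf h+y_n\hat{\mathbf g}$.

**Theorem 3.** *On every instance, Algorithm 1 makes at most $\frac72A_\infty$ mistakes in expectation. Each backward pass visits at most five updates in expectation.*

The proof is in Appendix D.

### 4.2 Comparison to fixed windows

A window of length $k$ can contain $2^k-1$ updates, and $k$ must grow with $A$ to guarantee $O(A)$ mistakes. The expected backward cost of Algorithm 1 is independent of $A$. Both methods are scored at the current weights, and both need the forward activations of the updates they visit. We do not analyze stale memories. They play no role in the separation, because in the instances of Theorem 2 each example's entire history arrives after the preceding label.

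## 5 Conclusion

For the wide ReLU memory model, stopping the gradient after $k$ updates turns an alignment of $A$ into $\Theta(A+A^3/(k^29^k))$ in the worst case. The same expression is the optimal mistake bound for learners that linearly combine truncated gradients. One random temporal walk of constant expected length recovers the linear rate.

## References

- Aicher, C., Foti, N., and Fox, E. (2019). Adaptively truncating backpropagation through time to control gradient bias. *UAI*.
- Alemohammad, S., Wang, Z., Balestriero, R., and Baraniuk, R. (2021). The recurrent neural tangent kernel. *ICLR*.
- Arora, S., Du, S., Hu, W., Li, Z., and Wang, R. (2019). Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*.
- Bietti, A. and Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Bravo, J., Bono, J., Saleiro, P., Ferreira, H., and Bizarro, P. (2024). Mind the truncation gap: challenges of learning on dynamic graphs with recurrent architectures. *TMLR*.
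- Cao, Y. and Gu, Q. (2019). Generalization bounds of stochastic gradient descent for wide and deep neural networks. *NeurIPS*.
- Cho, Y. and Saul, L. (2009). Kernel methods for deep learning. *NeurIPS*.
- Cong, W., Kang, J., Tong, H., and Mahdavi, M. (2024). On the generalization capability of temporal graph learning algorithms: theoretical insights and a simpler method. arXiv:2402.16387.
- Daniely, A., Frostig, R., and Singer, Y. (2016). Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NeurIPS*.
- Hsu, D. (2025). Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346.
- Ji, Z. and Telgarsky, M. (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*.
- Kumar, S., Zhang, X., and Leskovec, J. (2019). Predicting dynamic embedding trajectory in temporal interaction networks. *KDD*.
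- Liang, T. and Tran-Bach, H. (2020). Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767.
- Mei, S., Misiakiewicz, T., and Montanari, A. (2022). Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Applied and Computational Harmonic Analysis*.
- Novikoff, A. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- Oktay, D., McGreivy, N., Aduol, J., Beatson, A., and Adams, R. (2021). Randomized automatic differentiation. *ICLR*.
- Rossi, E., Chamberlain, B., Frasca, F., Eynard, D., Monti, F., and Bronstein, M. (2020). Temporal graph networks for deep learning on dynamic graphs. *ICML Workshop on Graph Representation Learning*.
- Schiller, J. and Müller, M. (2026). Truncated backpropagation through time induces a two-sided gradient turnpike property. arXiv:2611.07415.
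- Tallec, C. and Ollivier, Y. (2017). Unbiasing truncated backpropagation through time. arXiv:1705.08209.
- Yang, G. (2020). Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.
- Yang, G. and Salman, H. (2019). A fine-grained spectral perspective on neural networks. arXiv:1907.10599.

---

**Organization.** Appendix A computes the limiting kernels. Appendix B proves the upper bound, Appendix C proves the lower bounds, and Appendix D analyzes Algorithm 1.

## A Gradient and kernel computation

**Gradient computation.** Let $\mathbf D_u$ be the diagonal matrix of ReLU derivatives at update $u$. For $i\in\{1,2\}$, set

$$\mathbf b_u^{\emptyset}=\mathbf D_u\mathbf W^{(4)\top},\qquad \mathbf b_u^{wi}=\kappa\,\mathbf D_{uwi}\mathbf W^{(i)\top}\mathbf b_u^w .$$

The term $\mathbf g_u^{\rm out}$ equals $\mathbf s_u$ in the $\mathbf W^{(4)}$ block. The term $\mathbf g_u^w$ equals $\kappa\,\mathbf b_u^w[\mathbf s_{uw1};\mathbf s_{uw2};\mathbf e_{uw}]^\top$ in the $[\mathbf W^{(1)},\mathbf W^{(2)},\mathbf W^{(3)}]$ block. Each is zero elsewhere.

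**Kernel computation.** For two initial states, let $\Sigma(u,v)$ be the inner product of their node features. For an initial state and an update, let $\Sigma(u,v)=0$. For two updates, define recursively

$$P(u,v)=\Sigma(u1,v1)+\Sigma(u2,v2)+\langle\mathbf e_u,\mathbf e_v\rangle,\qquad p_u=P(u,u),$$

$$r(u,v)=\frac{P(u,v)}{\sqrt{p_up_v}},\qquad \Sigma(u,v)=\frac{\sqrt{p_up_v}}6\,\phi(r(u,v)).$$

By induction, $\Sigma(u,u)\le1$ and $1\le p_u\le3$.

**Lemma 1.** *Almost surely as $m\to\infty$, we have $\langle\mathbf s_u,\mathbf s_v\rangle\to\Sigma(u,v)$ and*

$$\langle\mathbf g_u^w,\mathbf g_v^{w'}\rangle\to\mathbf 1\{w=w'\}\,P(uw,vw)\prod_{\bar w}\frac{\phi'(r(u\bar w,v\bar w))}6, \tag{2}$$

*where $\bar w$ ranges over the $|w|+1$ prefixes of $w$.*

*Proof.* We use the Master Theorem of Yang [2020] under his Condition 1, in the following form. Consider a finite forward and backward computation that starts from vectors with i.i.d. jointly Gaussian coordinates. It may apply polynomially bounded coordinatewise maps, and multiply by independent $m\times m$ matrices with $\mathcal N(0,1/m)$ entries or by their transposes. Assume that the readout vector is centered, independent of the other weights, and unused in the hidden states. Then $\langle\mathbf v,\mathbf v'\rangle/m\to\mathbb E Z^{\mathbf v}Z^{\mathbf v'}$ almost surely, where the variables $Z$ follow two rules:

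- Coordinatewise maps act on the corresponding variables.
- For each matrix $\mathbf W$, the family $\{Z^{\mathbf W\mathbf v}\}$ is centered Gaussian with covariance $\mathbb E Z^{\mathbf v}Z^{\mathbf v'}$. These families are independent of each other and of the starting variables, with $\mathbf W^\top$ counted as a separate matrix.

Since ReLU is homogeneous, the theorem applies after multiplying all memories and backward vectors by $\sqrt m$. The limiting preactivations have covariance $P/3$, and the Gaussian formula for ReLU gives $\Sigma$. An initial memory is centered and independent of all preactivations, which gives the zero cross terms.

In the backward pass, each pair of ReLU derivatives contributes $\phi'(r)/2$. Thus $\langle\mathbf b_u^\emptyset,\mathbf b_v^\emptyset\rangle\to\phi'(r(u,v))/2$, the limit is zero if exactly one word is empty, and

$$\lim\langle\mathbf b_u^{wi},\mathbf b_v^{w'i'}\rangle=\mathbf 1\{i=i'\}\,\frac{\phi'(r(uwi,vw'i'))}6\,\lim\langle\mathbf b_u^w,\mathbf b_v^{w'}\rangle .$$

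Induction and multiplication by $\kappa^2P(uw,vw')$ give (2). ∎

In particular,

$$\|\mathbf g_u^{\rm out}\|^2\le\tfrac12,\qquad\|\mathbf g_u^w\|^2\le\tfrac12\,6^{-|w|},\qquad K_\infty(u,u)\le\tfrac54,\qquad \mathbf K_0\preceq\mathbf K_1\preceq\dots\preceq\mathbf K_\infty. \tag{3}$$

We also use two classical facts. First, the maximum margin is the distance from the origin to the convex hull of the signed features, so

$$1/A_k=\min_{\beta\in\mathcal B}\beta^\top\mathbf K_k\beta,\qquad\mathcal B=\{\beta\in\mathbb R^N:\ y_i\beta_i\ge0,\ \|\beta\|_1=1\}. \tag{4}$$

Second, the perceptron makes at most $A_k\max_uK_k(u,u)\le\frac54A_k$ mistakes [Novikoff, 1962].

## B Upper bound for every temporal graph

### B.1 Proof sketch

- First, Lemma 2 writes $\mathbf K_k$ and $\mathbf K_\infty$ as differently weighted sums of the same positive semidefinite matrices.
- Second, Lemma 3 bounds a second derivative of their generating function.
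- Finally, this derivative controls the terms whose weight in $\mathbf K_\infty$ greatly exceeds their weight in $\mathbf K_k$.

### B.2 Useful lemmas

Fix $k$ and $s,t\ge0$. Put $z_j=e^{-s}$ for $j<k$ and $z_j=e^{-t}$ for $j\ge k$. Let $G_j(u,v)=\Sigma(u,v)$ if either state is initial. Otherwise, let

$$G_j(u,v)=\frac{\sqrt{p_up_v}}6\,\phi\Big(\frac{z_jQ_j(u,v)}{\sqrt{p_up_v}}\Big),\qquad Q_j(u,v)=G_{j+1}(u1,v1)+G_{j+1}(u2,v2)+\langle\mathbf e_u,\mathbf e_v\rangle .$$

At $s=t=0$ we have $G_j=\Sigma$ and $Q_j=P$. Also, $G_j=G_k$ for all $j\ge k$.

**Lemma 2.** *Each $G_j$ is an absolutely convergent power series in $(e^{-s},e^{-t})$ with positive semidefinite coefficients. Writing $G_0=\sum_{a,b\ge0}e^{-sa-tb}\mathbf H_{ab}$ on the labeled updates, we have*

$$\mathbf K_k=\sum_{a,b}(1+a)\mathbf H_{ab},\qquad\mathbf K_\infty=\sum_{a,b}(1+a+b)\mathbf H_{ab}.$$

*Proof.* The height of a state is the length of its longest backward walk. We prove the first claim on the states of height at most $h$, for all $j$ at once, by induction on $h$. The block of initial states is a constant Gram matrix, and the mixed blocks vanish.

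On updates, the induction hypothesis shows that $Q_j$ has positive semidefinite coefficients summing to $P$. By Cauchy–Schwarz, the absolute values of their $(u,v)$ entries sum to at most $\sqrt{p_up_v}$. Substitution into the Taylor series of $\phi$ therefore converges absolutely. The resulting coefficients are built from entrywise products, diagonal rescalings and nonnegative sums, so they are positive semidefinite.

Since $\phi\in C^1[-1,1]$, we can differentiate the recursion one-sidedly at $s=t=0$. Differentiating with respect to $\log z_j$ at a pair of updates gives $P\phi'(r)/6$, and passing to a pair of parents gives a factor $\phi'(r)/6$. By (2),

$$-\partial_sG_0=\mathbf K_k-\mathbf K_0,\qquad-\partial_tG_0=\mathbf K_\infty-\mathbf K_k .$$

Termwise differentiation is valid on the diagonal by monotone convergence. It is then valid off the diagonal because $2|H_{ab}(u,v)|\le H_{ab}(u,u)+H_{ab}(v,v)$. Together with $\mathbf K_0=\sum\mathbf H_{ab}$, this proves the identities. ∎

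The next lemma is where the history length drops out.

**Lemma 3.** *For $0<t\le s\le1$ and every update $u$,*

$$\partial_t^2G_0(u,u)\le7\cdot3^{-k}\,e^{-k\sqrt s/4}\,t^{-1/2}.$$

*Proof.* For $0<s\le1$ we have $\arccos e^{-s}\ge\sqrt{1-e^{-2s}}\ge0.9\sqrt s$. Hence

$$\phi'(r)\le e^{-\sqrt s/4},\qquad\phi''(r)\le\frac1{2\sqrt s}\qquad\text{for }0\le r\le e^{-s}, \tag{5}$$

and the same holds with $t$ in place of $s$.

Let $X_j=\max_u|\partial_tG_j(u,u)|$ and $Y_j=\max_u\partial_t^2G_j(u,u)$. Both are finite by Lemma 2, and initial states contribute zero. For an update, put $U=z_jQ_j(u,u)$. Then $0\le U/p_u\le z_j$ and $Q_j(u,u)\le3$. Moreover,

$$\partial_tG_j=\tfrac16\phi'\,\partial_tU,\qquad\partial_t^2G_j=\tfrac16\phi'\,\partial_t^2U+\tfrac1{6p_u}\phi''\,(\partial_tU)^2,$$

with $\phi',\phi''$ evaluated at $U/p_u$.

Take $j=k$ and use $G_{k+1}=G_k$. Then $|\partial_tU|\le3+2X_k$, so $X_k\le(3+2X_k)/6$ and $X_k\le3/4$. It follows that $|\partial_tU|\le9/2$ and $\partial_t^2U\le3+4X_k+2Y_k\le6+2Y_k$. By (5),

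$$Y_k\le1+\frac{Y_k}3+\frac{(9/2)^2}{12\sqrt t},\qquad\text{so}\qquad Y_k\le\frac5{\sqrt t}.$$

For $j<k$, put $q=e^{-\sqrt s/4}/3\in[\frac14,\frac13]$. Then (5) gives

$$X_j\le qX_{j+1},\qquad Y_j\le qY_{j+1}+\frac{X_{j+1}^2}{3\sqrt s}.$$

Therefore $X_j\le q^{k-j}$, and

$$Y_0\le q^kY_k+\frac1{3\sqrt s}\sum_{j<k}q^{j+2(k-j-1)}\le q^k\Big(\frac5{\sqrt t}+\frac2{\sqrt s}\Big)\le\frac{7q^k}{\sqrt t}.\qquad∎$$

### B.3 Proof of Theorem 1

The inequality $A_\infty\le A_k$ follows from (3) and (4). For the other inequality, assume $A_\infty<\infty$ and let $M\ge1$. For $x>0$ and $b\ge0$ we have $b\le x+b^2/(x+b)$. Taking $x=M(1+a)$ in Lemma 2 gives

$$\mathbf K_\infty\preceq(1+M)\mathbf K_k+\mathbf E,\qquad\mathbf E=\sum_{a,b}\frac{b^2}{M(1+a)+b}\,\mathbf H_{ab}\succeq0 .$$

For $x\ge M$ we have $1/x\le2\int_0^{1/M}e^{-xt}dt$. Apply this with $x=M(1+a)+b$, drop the factor $e^{-Mt}$, and use Lemma 3:

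$$\begin{aligned}
E(u,u)&\le2\int_0^{1/M}\big(\partial_t^2G_0(u,u)\big)\Big|_{s=Mt}\,dt\le14\cdot3^{-k}\int_0^{1/M}\frac{e^{-k\sqrt{Mt}/4}}{\sqrt t}\,dt\\
&=\frac{28}{3^k\sqrt M}\int_0^1e^{-kx/4}dx\le\frac{140}{(k+1)3^k\sqrt M}.
\end{aligned}$$

Since $\mathbf E\succeq0$, every $\beta\in\mathcal B$ satisfies $\beta^\top\mathbf E\beta\le\max_uE(u,u)$. Choose

$$M=\max\Big\{1,\Big(\frac{280A_\infty}{(k+1)3^k}\Big)^2\Big\}.$$

By (4), every $\beta\in\mathcal B$ then satisfies

$$\frac1{A_\infty}\le(1+M)\,\beta^\top\mathbf K_k\beta+\frac1{2A_\infty}.$$

Hence $A_k\le2(1+M)A_\infty\le C\Phi_k(A_\infty)$. The perceptron bound gives the last claim. ∎

## C Lower bound for every window-$k$ learner

Fix $k\ge1$ and $0<\delta\le1/(4k)$, and put

$$\lambda=k^23^{-k}\delta^3 .$$

We will use repeatedly that $k^23^{-k}\le1$.

**Episodes.** The graph consists of consecutive episodes. In each, two new nodes interact $k+1$ times, and we number these interactions by their *lags* $k,k-1,\dots,0$. All nodes share one feature vector of norm $1/2$.

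Episode $i$ has a type $a_i\in\{-1,0,1\}$. Its feature at lag $k$ is $(\cos a_i\delta,\sin a_i\delta,0,\dots,0)$. The final state of one endpoint is labeled $-1$ if $a_i=0$, and $+1$ otherwise. The features at smaller lags are specified below. Let $\mathbf Z\in\{0,1\}^{N\times3}$ be the indicator matrix of the types.

**Kernel computation.** The two endpoints always have equal memories. Every state has $\Sigma(u,u)=1/4$, and every update has $p_u=3/2$. Consider two episodes of types $a,b$ whose features at lag $j$ have inner product $\xi_j$. Their correlations at the successive lags are

$$r_k=\tfrac13+\tfrac23\cos((a-b)\delta),\qquad r_j=\tfrac13\phi(r_{j+1})+\tfrac23\xi_j\quad(j<k).$$

By (2), the readout contributes $\frac14\phi(r_0)$ to the kernel, and the $2^\ell$ walks of length $\ell$ together contribute

$$L_\ell=\tfrac14\,3^{-\ell}\,r_\ell\prod_{j\le\ell}\phi'(r_j). \tag{6}$$

We write $\mathbf r_j$ and $\mathbf L_\ell$ for the corresponding $N\times N$ matrices, all of which are positive semidefinite.

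### C.1 Proof sketch

- First, Lemma 4 shows that the discarded term $\mathbf L_k$ separates the three types with strength $3^{-k}\delta$.
- Second, Lemma 5 shows that the truncated kernel is quadratic in $a-b$, up to an error $O(\lambda)$.
- Finally, we put random signs into the last features. Their contribution overwhelms the $O(\lambda)$ term until there are order $1/\lambda$ examples, whatever coefficients the learner uses.

### C.2 Useful lemmas

Let $\bar{\mathbf r}_k$ be the $3\times3$ matrix with entries $\frac13+\frac23\cos((a-b)\delta)$.

**Lemma 4.** ① *We have $\bar{\mathbf r}_k\circ\phi'(\bar{\mathbf r}_k)\succeq\frac{\delta}{36\pi}\mathbf I_3$.* ② *If $a=b$ and $\xi_i\ge1-k^{-2}$ for $j\le i<k$, then $\prod_{i=j}^{k-1}\phi'(r_i)\ge\frac12$.*

*Proof.* ① The matrix $\bar{\mathbf r}_k$ is the Gram matrix of three unit vectors. Their angles $\vartheta_1,\vartheta_2$ satisfy $\sin(\vartheta_n/2)=\sqrt{2/3}\,\sin(n\delta/2)$. Thus $\delta/2\le\vartheta_1\le\delta$ and $\vartheta_1\le\vartheta_2\le2\vartheta_1$, the last by the triangle inequality.

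For $\beta\in\mathbb R^3$, put $\gamma_0=\beta_{-1}+\beta_0+\beta_1$ and $\gamma_\pm=\beta_1\pm\beta_{-1}$. Using $2\gamma_0\gamma_+\le2\gamma_0^2+\gamma_+^2/2$,

$$\begin{aligned}
\pi\,\beta^\top\phi'(\bar{\mathbf r}_k)\beta&=\pi\gamma_0^2-2\vartheta_1\gamma_0\gamma_++\big(2\vartheta_1-\tfrac{\vartheta_2}2\big)\gamma_+^2+\tfrac{\vartheta_2}2\gamma_-^2\\
&\ge\tfrac{\vartheta_1}2(\gamma_0^2+\gamma_+^2+\gamma_-^2)\ge\tfrac{\delta}{12}\|\beta\|^2 .
\end{aligned}$$

The claim follows because $\bar{\mathbf r}_k\succeq\frac13\mathbf 1\mathbf 1^\top$.

② We have $r_k=1$ and $1-r_i\le\frac13(1-r_{i+1})+\frac23k^{-2}$, so $1-r_i\le k^{-2}$. Since $\arccos(1-x)\le\frac\pi2\sqrt x$ on $[0,1]$, each of the at most $k$ factors is at least $1-\frac1{2k}$. ∎

Next we describe the truncated kernel. Fix $\xi_0,\dots,\xi_{k-1}$. For $x\in[\frac12,1]$, set $x_k=x$ and $T_k=0$. For $j=k-1,\dots,0$, set

$$r_j=\tfrac13x_{j+1}+\tfrac23\xi_j,\qquad x_j=\phi(r_j),\qquad T_j=\phi'(r_j)\big(r_j+\tfrac13T_{j+1}\big).$$

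Let $F(x)=x_0+T_0$ and $\chi_n=\phi(\frac13+\frac23\cos n\delta)$. Then $\chi_n\in[\frac12,1]$ for $|n|\le2$. By (6), the truncated kernel between the two episodes equals $\frac14F(\chi_{a-b})$.

**Lemma 5.** *Suppose $\omega\ge1$ and $-\frac1{10}\le\xi_j\le1-(\omega k)^{-2}$ for all $j<k$. Then*

$$\tfrac1\pi\le F\le\tfrac52,\qquad\partial F/\partial\xi_0\ge\tfrac23,\qquad|F'|\le C\omega k^23^{-k}.$$

*Moreover, for $|n|\le2$ we have $1-\chi_n=O(\delta^2)$ and*

$$F(\chi_n)=F(1)-\tfrac13F'(1)\,n^2\delta^2+O(\omega^3\lambda). \tag{7}$$

*Proof.* Downward induction gives $x_j\ge1/\pi$, $\ 0\le r_j\le1-\frac23(\omega k)^{-2}$ and $0\le T_j\le\frac32$. This proves the bounds on $F$. It also gives

$$\frac{\partial F}{\partial\xi_0}=\frac23\Big(2\phi'(r_0)+\phi''(r_0)\big(r_0+\tfrac13T_1\big)\Big)\ge\frac23,$$

as well as $\phi''(r_j)\le C\omega k$ and $|\phi'''(r_j)|\le C(\omega k)^3$.

Use dots for derivatives in $x$, and put $\mu_j=3^{-(k-j)}$. Since $0\le\phi'\le1$, we have $|\dot x_j|\le|\dot r_j|\le\mu_j$. Each recursion below follows from the product rule and the preceding bounds. Each is solved by dividing by $\mu_j$ and summing over $j$, using $\sum_{j<k}\mu_j\le\frac12$:

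$$\begin{aligned}
|\ddot x_j|&\le\tfrac13|\ddot x_{j+1}|+C\omega k\mu_j^2&&\Longrightarrow\quad|\ddot x_j|,\,|\ddot r_j|\le C\omega k\mu_j,\\
|\dot T_j|&\le\tfrac13|\dot T_{j+1}|+C\omega k\mu_j&&\Longrightarrow\quad|\dot T_j|\le C\omega k^2\mu_j,\\
|\ddot T_j|&\le\tfrac13|\ddot T_{j+1}|+C\omega^3(k^3\mu_j^2+k^2\mu_j)&&\Longrightarrow\quad|\ddot T_j|\le C\omega^3k^3\mu_j .
\end{aligned}$$

The last line uses

$$\ddot T_j=(\phi'''\dot r_j^2+\phi''\ddot r_j)\big(r_j+\tfrac13T_{j+1}\big)+2\phi''\dot r_j\big(\dot r_j+\tfrac13\dot T_{j+1}\big)+\phi'\big(\ddot r_j+\tfrac13\ddot T_{j+1}\big).$$

Hence $|F'|\le C\omega k^23^{-k}$ and $|F''|\le C\omega^3k^33^{-k}$.

Finally, $\phi(r)-r=\frac1\pi\int_r^1\arccos x\,dx=O((1-r)^{3/2})$, so $\chi_n=1-n^2\delta^2/3+O(\delta^3)$. Taylor's theorem gives (7) with error $O(\omega k^23^{-k}\delta^3+\omega^3k^33^{-k}\delta^4)$. This is $O(\omega^3\lambda)$ because $k\delta\le1$. ∎

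### C.3 Proof of Theorem 2

Let $C_1=1728\pi$. We will fix a small absolute constant $c_1$, and then a small absolute constant $\delta_0\le\frac14$ with $\delta_0^3\le c_1$. The other constants in the proof do not depend on these two choices until the final count of $N$.

**Small $A$.** Suppose $12\le A<C_1k3^k/\delta_0$, so that $\Phi_k(A)=O(A)$. Take $N=\lfloor A/12\rfloor$ episodes with a single interaction each, orthonormal interaction features, and independent uniform labels. Then

$$\mathbf K_\infty\succeq\tfrac14\phi\big(\tfrac13\mathbf 1\mathbf 1^\top+\tfrac23\mathbf I\big)\succeq\tfrac1{12}\mathbf I .$$

So $\mathrm{FLA}_\infty\le12N\le A$, and every learner errs with probability at least $1/2$. This proves ① and ② in this case.

**Construction for large $A$.** Otherwise, set $\delta=C_13^k/A\le\delta_0/k$ and $N=\lfloor c_1/\lambda\rfloor$. Since $\lambda\le\delta_0^3\le c_1$ and $A\ge k3^k$,

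$$N\ge\frac{c_1}{2\lambda}=\frac{c_1}{2C_1^3}\cdot\frac{A^3}{k^29^k}\ge c\,\Phi_k(A).$$

Draw the types independently and uniformly. Let $\mathbf o_0,\dots,\mathbf o_N$ be an orthonormal basis of $\mathbb R^{N+1}$. At lags $1,\dots,k-1$, give episode $i$ the feature

$$\sqrt{1-k^{-2}}\,\mathbf o_0+k^{-1}\mathbf o_i .$$

For lag $0$, let $\mathbf S$ be a symmetric matrix with zero diagonal and independent uniform signs above it, drawn independently of the types. Put $\epsilon=1/(40\sqrt N)$ and $\boldsymbol\Gamma=\mathbf I+\epsilon\mathbf S$. Hoeffding's inequality gives $\Pr(|\mathbf v^\top\mathbf S\mathbf v|>10\sqrt N)\le2e^{-25N}$ for each unit vector $\mathbf v$. A union bound over a $\frac14$-net of size at most $9^N$ shows that $\|\mathbf S\|\le20\sqrt N$, and hence $\boldsymbol\Gamma\succ0$, with probability at least $0.999$.

If the leading $n\times n$ block of $\boldsymbol\Gamma$ is positive definite, the lag-$0$ feature of episode $n$ is the last row of that block's Cholesky factor, padded with zeros. Otherwise it is a fixed unit vector. Thus the first $n$ episodes depend on $\mathbf S$ only through its leading $n\times n$ block. When $\boldsymbol\Gamma\succ0$, distinct episodes $i,n$ have $\xi_0=\epsilon S_{in}$.

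**Proof of ①.** Let $\mathbf R$ be the entrywise product of the matrices $\phi'(\mathbf r_j)$ over $1\le j<k$, where an empty product is the all-ones matrix. Define $\bar{\mathbf R}$ in the same way from the $3\times3$ matrices

$$\bar{\mathbf r}_j=\tfrac13\phi(\bar{\mathbf r}_{j+1})+\tfrac23(1-k^{-2})\mathbf 1\mathbf 1^\top .$$

Then $\bar{\mathbf R}\succeq0$, and its diagonal entries lie in $[\frac12,1]$ by Lemma 4②. The matrix $\mathbf R$ has unit diagonal and agrees with $\mathbf Z\bar{\mathbf R}\mathbf Z^\top$ off the diagonal. Hence $\mathbf R\succeq\mathbf Z\bar{\mathbf R}\mathbf Z^\top$.

For any lag-$0$ features, $\phi'(\mathbf r_0)\succeq\frac12\mathbf 1\mathbf 1^\top$. By (6) and Lemma 4①,

$$\mathbf K_\infty\succeq\mathbf L_k\succeq\frac{3^{-k}}8\,\mathbf Z\big(\bar{\mathbf R}\circ\bar{\mathbf r}_k\circ\phi'(\bar{\mathbf r}_k)\big)\mathbf Z^\top\succeq\frac{3^{-k}\delta}{576\pi}\,\mathbf Z\mathbf Z^\top .$$

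Since $\mathbf y=\mathbf Z(1,-1,1)^\top$, we have $\mathbf y\mathbf y^\top\preceq3\mathbf Z\mathbf Z^\top\preceq A\mathbf K_\infty$. This implies $\mathrm{FLA}_\infty\le A$.

**Proof of ②.** Fix $n\le N$. Condition on the first $n-1$ types, the leading $(n-1)\times(n-1)$ block of $\mathbf S$, and the learner's randomness. This fixes $\alpha=(\alpha_{n,i})_{i<n}$, while $a_n$ and the signs $S_{in}$ remain independent and uniform. If $\alpha=0$ the learner errs, so assume $\alpha\ne0$.

Let $F_\pm$ be the function $F$ with $\xi_0=\pm\epsilon$ and $\xi_j=1-k^{-2}$ for $1\le j<k$. Lemma 5 applies with $\omega=2$. Put $B=(F_++F_-)/2$ and $D=(F_+-F_-)/2$, so that $D\ge\frac23\epsilon$. For $b\in\{-1,0,1\}$, define

$$f(b)=\sum_{i<n}\alpha_i\big(B(\chi_{a_i-b})+S_{in}D(\chi_{a_i-b})\big).$$

Whenever $\boldsymbol\Gamma\succ0$, the learner's score is $f(a_n)/4$.

We test the sign pattern with a modified second difference:

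$$\Delta f=f(1)+f(-1)-(2-\tau)f(0),\qquad\tau=\frac{2B'(1)\delta^2}{3B(1)} .$$

Lemma 5 gives $|\tau|\le Ck^23^{-k}\delta^2$, and we take $\delta_0$ small enough that $|\tau|\le1$. If all three types are classified correctly, then $f(\pm1)>0>f(0)$, and therefore

$$\Delta f\ge|f(0)|. \tag{8}$$

We show that (8) often fails. Let $\Delta$ act on the variable $b$. The ordinary second difference of $(a-b)^2$ is $2$, so (7) and the choice of $\tau$ give, for every type $a$,

$$\Delta B(\chi_{a-b})=\tau B(\chi_a)-\tfrac23B'(1)\delta^2+O(\lambda)=\tau\big(B(\chi_a)-B(1)\big)+O(\lambda)=O(\lambda).$$

The bounds on $F$, $F'$ and $\tau$ also give

$$|\Delta D(\chi_{a-b})|\le Ck^23^{-k}\delta^2\le C\sqrt\lambda .$$

Averaging over the signs and using $\|\alpha\|_1^2\le N\|\alpha\|^2$, we obtain

$$\mathbb E(\Delta f)^2\le C(\lambda^2N+\lambda)\|\alpha\|^2,\qquad V:=\mathbb Ef(0)^2\ge\tfrac49\epsilon^2\|\alpha\|^2=\frac{\|\alpha\|^2}{3600N}.$$

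Since $\lambda N\le c_1$, we can fix $c_1$ so that $\mathbb E(\Delta f)^2\le10^{-4}V$.

A constant plus a linear combination of independent signs satisfies $\mathbb Ef(0)^4\le3V^2$. The Paley–Zygmund and Markov inequalities now give

$$\Pr\big(f(0)^2\ge V/100\big)\ge\frac{0.99^2}3,\qquad\Pr\big((\Delta f)^2\ge V/100\big)\le0.01 .$$

So (8) fails with probability at least $0.31$, and on that event some type is misclassified. The type $a_n$ is uniform and independent of the signs. Removing the conditioning and the event $\boldsymbol\Gamma\not\succ0$, the probability of a mistake is at least $0.31/3-0.001>1/10$.

**Proof of ③.** In both ranges of $A$, the perceptron is a window-$k$ learner. By ②, it makes at least $N/10$ mistakes on some realization. On that realization, $\frac54A_k\ge N/10$. ∎

### C.4 Proof of Proposition 1

Let $A\ge4C_1k3^k$ and $\delta=C_13^k/A$. Draw $\mathbf z_1,\dots,\mathbf z_n$, with $n=\lceil1/\lambda\rceil$, independently and uniformly from the positive orthant of the unit sphere in $\mathbb R^5$. For each $i$, create one episode of each type. Give these three episodes the feature $(\sqrt{1-k^{-2}},\,\mathbf z_i/k)\in\mathbb R^6$ at all lags below $k$.

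**Full gradient.** Let $\mathbf R'\succeq0$ be the entrywise product of $\phi'(\mathbf r_j)$ over $0\le j<k$. Lemma 4① gives

$$\mathbf K_\infty\succeq\mathbf L_k\succeq\frac{3^{-k}\delta}{144\pi}\,\mathbf R'\circ\mathbf Z\mathbf Z^\top .$$

By Lemma 4②, the entries of $\mathbf R'$ between episodes of equal type are at least $1/2$. For $\beta\in\mathcal B$, coordinates of equal type have equal signs. By Cauchy–Schwarz over the three types,

$$\beta^\top(\mathbf R'\circ\mathbf Z\mathbf Z^\top)\beta\ge\frac12\sum_a\Big(\sum_{i:\,a_i=a}|\beta_i|\Big)^2\ge\frac16 .$$

Hence $A_\infty\le864\pi\,3^k/\delta\le A$ by (4).

**Truncated gradient.** Let $\beta\in\mathcal B$ assign the weights $(1,-2,1)/(4n)$ to each triple of episodes. By (3), pairs within a triple contribute at most $5/(4n)$ in total to $\beta^\top\mathbf K_k\beta$.

For distinct triples $i,i'$, Lemma 5 applies with $\omega=\sqrt2/\|\mathbf z_i-\mathbf z_{i'}\|\ge1$. Summing against $(1,-2,1)$ in both $a$ and $b$ annihilates constants and $(a-b)^2$. By (7), this pair of triples therefore contributes $O(\omega^3\lambda/n^2)$.

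The sphere has dimension four, so $\mathbb E\,\omega^3$ is a finite absolute constant. Hence $\mathbb E\,\beta^\top\mathbf K_k\beta\le C\lambda$. By (4), some realization has $A_k\ge c/\lambda\ge c\,\Phi_k(A)$. ∎

## D Proof of Theorem 3

The walk visits at most $\sum_{\ell\ge0}(4/5)^\ell=5$ updates in expectation. A word $w\in\mathcal W(u_n)$ is a prefix of the walk with probability $(2/5)^{|w|}$, so $\mathbb E\hat{\mathbf g}=\mathbf g_{u_n,\infty}$. By orthogonality and (3),

$$\mathbb E\|\hat{\mathbf g}\|^2\le\frac12+\frac12\sum_{\ell\ge0}2^\ell\Big(\frac52\Big)^\ell6^{-\ell}=\frac72 .$$

We now apply Novikoff's argument in expectation. Assume $A_\infty<\infty$, let $\mathbf h^\star$ attain it, and let $\bar M$ be the expected number of mistakes. Conditionally on the past, a mistake increases $\langle\mathbf h^\star,\mathbf h\rangle$ by at least $1$ in expectation. It increases $\|\mathbf h\|^2$ in expectation by at most

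$$2y_n\langle\mathbf h,\mathbf g_{u_n,\infty}\rangle+\tfrac72\le\tfrac72 .$$

For the final $\mathbf h$, it follows that

$$\bar M\le\mathbb E\langle\mathbf h^\star,\mathbf h\rangle\le\sqrt{A_\infty\,\mathbb E\|\mathbf h\|^2}\le\sqrt{\tfrac72A_\infty\bar M}.$$

Hence $\bar M\le\frac72A_\infty$. ∎
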